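# The Exact Minimum Gain from Direct Access to the Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy mechanism discloses data $U$ about useful data $Y$ while leaking at most $\epsilon$ nats about private data $X$. The largest utility $I(Y;U)$ is $g_\epsilon$ if $X$ is hidden from the mechanism and $h_\epsilon$ if $X$ is observable. Zamani, Oechtering and Skoglund proved that, for $\epsilon<I(X;Y)$, the two utilities coincide exactly when they meet the upper bound $H(Y|X)+\epsilon$. We find the optimal alphabet-free quantitative form of this theorem. For finite alphabets and $0\le\epsilon<I(X;Y)$ we show that $h_\epsilon-g_\epsilon\ge\Phi_\epsilon(d)$, where $d=H(Y|X)+\epsilon-g_\epsilon$ and $\Phi_\epsilon$ is an explicit function defined through the Gamma function. For every $\epsilon\ge0$ and $d>0$, equality is approached by sources with growing alphabets built from Poisson–Dirichlet distributions. We then determine the closure of the set of all pairs $(d,h_\epsilon-g_\epsilon)$. Under the same assumptions we also obtain a lower bound on $h_\epsilon$ that depends only on $H(Y|X)$ and $\epsilon$ and is tight in the same sense.

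## I. Introduction

Throughout, the random variables (RVs) $X$, $Y$ and $U$ stand for the private, the useful and the disclosed data. An agent chooses $U$ to maximize $I(Y;U)$ subject to $I(X;U)\le\epsilon$. In the first scenario the agent sees only $Y$, and the optimal utility is $g_\epsilon$. In the second it sees $X$ as well, and the optimal utility is $h_\epsilon$. We ask how much utility the access to $X$ is guaranteed to add.

Both scenarios have been studied extensively. In [2], $g_0$ is reduced to a linear program. In [3], the Functional Representation Lemma is used to bound $h_0$. In [4], equality of the two scenarios under general utility measures is related to common information. The Strong Functional Representation Lemma (SFRL) of [5] shows that $H(Y|X)-h_0$ is at most logarithmic in $I(X;Y)$. In [8], the largest value of this difference is shown to be $\ln I(X;Y)+1-\gamma+o(1)$ as $I(X;Y)\to\infty$, where $\gamma$ is Euler's constant. The results of [9] determine $h_0$ within one nat for every source. In [10], the sources with $h_0=H(Y|X)$ are characterized.

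The closest work is [1], which was continued in [6], [7]. There the SFRL is extended to non-zero leakage, and the following statements are shown to be equivalent for $\epsilon<I(X;Y)$ [1, Th. 3]:

$$g_\epsilon=H(Y|X)+\epsilon,\qquad g_\epsilon=h_\epsilon,\qquad h_\epsilon=H(Y|X)+\epsilon .$$

The case $\epsilon=0$ is [3, Th. 7]. Thus access to $X$ helps whenever $g_\epsilon$ falls short of $H(Y|X)+\epsilon$, but the theorem does not say by how much. Neither do the estimates above. Those in terms of $I(X;Y)$ become void when $I(X;Y)$ grows and $H(Y|X)$ stays bounded, and those with an additive constant cannot resolve a small shortfall.

In this work we determine the smallest possible gain over all finite alphabets, for every leakage and every shortfall. Theorem 1 gives a lower bound, and allows different leakages in the two scenarios. Theorem 2 constructs sources that approach it. Theorem 3 describes the closure of the set of all pairs of shortfall and gain. For finite alphabets and $0\le\epsilon<I(X;Y)$, two simple consequences are

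$$h_\epsilon-g_\epsilon\ \ge\ \frac{3}{\pi^2}\big(H(Y|X)+\epsilon-h_\epsilon\big)^2$$

and, if $\epsilon>0$,

$$H(Y|X)+\epsilon-h_\epsilon\ \le\ 2\ln\left(1+\sqrt{\frac{H(Y|X)+\epsilon-g_\epsilon}{\epsilon}}\right).$$

The constant in the first is optimal at $\epsilon=0$, and the second is asymptotically tight as $\epsilon\to\infty$. Finally, Theorem 4 gives the tight lower bound on $h_\epsilon$ in terms of $H(Y|X)$ and $\epsilon$, which makes [1, Th. 1] quantitative.

Several ingredients come from earlier work. Improving a mechanism by appending a conditional functional representation is the idea of [3, Lemma 5] and [1, Lemma 8]. Our representation is an exponential tilt of the one in [5], which on finite alphabets is the Gumbel-max trick [11]. Comparisons between entropy and the expected selected Gumbel variable appear in [12]. The random weights in our construction follow the two-parameter Poisson–Dirichlet law [13].

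## II. System Model and Problem Formulation

The pair $(X,Y)\sim P_{XY}$ takes values in finite alphabets of arbitrary size. Information is measured in nats. For $\epsilon\ge0$ let

$$g_\epsilon=\sup_{\substack{P_{U|Y}:\ X-Y-U\\ I(X;U)\le\epsilon}}I(Y;U),\qquad h_\epsilon=\sup_{P_{U|X,Y}:\ I(X;U)\le\epsilon}I(Y;U). \tag{1}$$

We write $g_\epsilon(P)$ and $h_\epsilon(P)$ when the source must be named. As in [1], [3], we use the identity

$$I(Y;U)=I(X;U)+H(Y|X)-H(Y|X,U)-I(X;U|Y). \tag{2}$$

It gives $g_\epsilon\le h_\epsilon\le H(Y|X)+\epsilon$. The *shortfalls* of the two scenarios are

$$d_\epsilon=H(Y|X)+\epsilon-g_\epsilon,\qquad \psi_\epsilon=H(Y|X)+\epsilon-h_\epsilon ,$$

and the *gain* is $h_\epsilon-g_\epsilon=d_\epsilon-\psi_\epsilon$.

**Remark 1.** We allow $U$ to be continuous. This does not change (1), because quantizing $U$ loses arbitrarily little utility and adds no leakage. By the support lemma [15, App. C] and compactness, both suprema are attained by finite $U$ and are upper semicontinuous in $\epsilon$. They are nondecreasing and, by time sharing, concave. Hence they are continuous on $[0,\infty)$.

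**Remark 2.** The shortfalls are convex and nonnegative, and they vanish at $\epsilon=I(X;Y)$. They are therefore nonincreasing up to that point:

$$g_{\epsilon'}-g_\epsilon\ge\epsilon'-\epsilon,\qquad h_{\epsilon'}-h_\epsilon\ge\epsilon'-\epsilon,\qquad 0\le\epsilon\le\epsilon'\le I(X;Y). \tag{3}$$

## III. Main Results

We begin with some facts about the Gumbel law and the Poisson process. We then build the mechanism behind the lower bound, and afterwards the sources that show it is tight.

A standard Gumbel RV is minus the logarithm of a unit exponential RV. Its cumulant generating function is $\Lambda(s)=\ln\Gamma(1-s)$ for $s<1$. For $0\le s<1$ we have

$$\Lambda(s)=\gamma s+\sum_{k\ge2}\frac{\zeta(k)}{k}s^k,\qquad \tau(s):=s\Lambda'(s)-\Lambda(s)=\sum_{k\ge2}\frac{k-1}{k}\zeta(k)s^k . \tag{4}$$

For $t\ge0$ define

$$F(t)=\inf_{0<s<1}\frac{t+\Lambda(s)}{s},\qquad R(t)=F(t)-t. \tag{5}$$

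**Lemma 1.**

(i) *The map $\tau:[0,1)\to[0,\infty)$ is an increasing bijection, $F(\tau(s))=\Lambda'(s)$, and $F'(\tau(s))=1/s$ for $s>0$. In particular, $F$ is a continuous, strictly concave bijection from $[0,\infty)$ to $[\gamma,\infty)$ with $F'>1$.*

(ii) *For $t>0$ we have $0<R'(t)\le1/t$, and $R(t)=\ln t+1+o(1)$ as $t\to\infty$.*

(iii) *For $t\ge0$ we have $R(t)\le\gamma+\pi\sqrt{t/3}$.*

*Proof.* The claim on $\tau$ follows from (4). The derivative of $(t+\Lambda(s))/s$ in $s$ is $(\tau(s)-t)/s^2$, which gives $F(\tau(s))=\Lambda'(s)$. Differentiating and using $\tau'=s\Lambda''$ completes (i).

Since $\zeta(k)\le k/(k-1)$, we have $\tau(s)\le s/(1-s)$. Thus $R'(\tau(s))=(1-s)/s\le1/\tau(s)$. As $u=1-s\to0$ we have $\Lambda(s)=-\ln u+O(u)$ and $\Lambda'(s)=1/u+O(1)$. Hence $\tau(s)\sim1/u$ and $R(\tau(s))=u\Lambda'(s)+\Lambda(s)=1-\ln u+O(u)$, which proves (ii).

By (4), $\Lambda(s)\le\gamma s+\zeta(2)s^2/(2(1-s))$. With $x=s/(1-s)$ this gives $R(t)\le\gamma+t/x+\zeta(2)x/2$. Minimizing over $x>0$ proves (iii). ∎

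For a finite set $\mathcal A$, let $\mu$ be the law of independent standard Gumbel RVs indexed by $\mathcal A$. For a distribution $p$ on $\mathcal A$ and $\xi\in\mathbb R^{\mathcal A}$, put $M_p(\xi)=\max_a\{\xi_a+\ln p(a)\}$. We recall two standard facts.

**Lemma 2.**

(i) *(Gumbel-max trick, see [11].) Under $\mu$, the maximum $M_p$ is standard Gumbel, the maximizing index has law $p$, and the two are independent.*

(ii) *If $M$ is standard Gumbel under $Q$ and $D(P\|Q)\le t<\infty$, then $M$ is $P$-integrable and $\mathbb E_PM\le F(t)$.*

Part (ii) is the Donsker–Varadhan inequality $\mathbb E_Pf\le D(P\|Q)+\ln\mathbb E_Qe^f$, applied to $f=|M|/2$ and to $f=sM$. We will also often use the identity

$$D(P_{A|B}\|Q\,|P_B)=I(A;B)+D(P_A\|Q). \tag{6}$$

The following moments belong to the theory of the Poisson–Dirichlet law [13]. We include the computation.

**Lemma 3.** *Let $T_1<T_2<\cdots$ be a unit-rate Poisson process. Let $0\le s<\lambda<1$ and $\alpha=s/\lambda$, and put $Z_\lambda=\sum_kT_k^{-1/\lambda}$ and $p_k=T_k^{-1/\lambda}/Z_\lambda$. Then*

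$$\ln\mathbb E Z_\lambda^s=\alpha\Lambda(\lambda)+\Lambda(\alpha)-\Lambda(s). \tag{7}$$

*Let $\mathbb E_s$ denote expectation when the law of the process is multiplied by the density $\rho=Z_\lambda^s/\mathbb EZ_\lambda^s$ and an index $K$ is then drawn from $(p_k)$. Then*

$$\mathbb E_s\ln\rho=\tau(\alpha)-\tau(s),\qquad \mathbb E_s[-\ln p_K]=\Lambda'(\lambda)-\Lambda'(s),\qquad \mathbb E_s\ln T_K=\tau(\lambda)-F(\tau(\alpha)). \tag{8}$$

*Proof.* The points $w_k=T_k^{-1/\lambda}$ form a Poisson process with intensity $\lambda w^{-\lambda-1}dw$. Let $c=\Gamma(1-\lambda)$. For $r>0$ and $u>\lambda$, the Laplace functional and the Mecke equation [14] give

$$\mathbb Ee^{-rZ_\lambda}=e^{-cr^\lambda},\qquad \mathbb E\sum_kw_k^ue^{-rZ_\lambda}=\lambda\Gamma(u-\lambda)r^{\lambda-u}e^{-cr^\lambda}.$$

Multiply the second equation by $r^{u-s-1}/\Gamma(u-s)$ and integrate over $r>0$. For all real $s<\lambda<u$ this yields

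$$\mathbb E\Big[Z_\lambda^s\sum_kp_k^u\Big]=\frac{\Gamma(u-\lambda)\,\Gamma(1-s/\lambda)}{\Gamma(u-s)}\,c^{s/\lambda-1}.$$

Setting $u=1$ gives (7). The expression is finite on an open set of $(s,u)$, so we may differentiate under the expectation. At $u=1$, the logarithmic derivative in $u$ gives the second formula of (8), and the one in $s$ gives

$$\mathbb E_s\ln Z_\lambda=\frac{\Lambda(\lambda)+\Lambda'(\alpha)}{\lambda}-\Lambda'(s).$$

The other two formulas follow from $\ln\rho=s\ln Z_\lambda-\ln\mathbb EZ_\lambda^s$ and $\ln T_K=-\lambda(\ln p_K+\ln Z_\lambda)$. ∎

Our mechanism uses the following representation twice.

**Lemma 4** (Tilted functional representation). *Let $(S,A)$ be finite RVs and $0\le s<1$. There is a kernel $P_{G|S,A}$, with $G\in\mathbb R^{\mathcal A}$, such that*

$$D(P_{G|S}\|\mu\,|P_S)=\tau(s),\qquad \mathbb E\,G_A=\Lambda'(s)+H(A|S).$$

*Proof.* Given a value of $S$, let $p$ be the conditional law of $A$. Draw $G$ with density $\exp(sM_p-\Lambda(s))$ with respect to $\mu$, and let $A$ be the maximizing index. The density depends only on $M_p$, so by Lemma 2(i) this index still has law $p$. The construction therefore has the correct marginal $P_{SA}$ and defines a kernel $P_{G|S,A}$. Under the tilted law $\mathbb EM_p=\Lambda'(s)$, so the divergence is $s\Lambda'(s)-\Lambda(s)$. The second claim follows from $G_A=M_p-\ln p(A)$. ∎

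The first use turns the residual entropy $H(Y|X,V)$ of a disclosure $V$ into utility, at the price of extra leakage.

**Lemma 5.** *Let $V$ be a finite RV jointly distributed with $(X,Y)$, and let $t\ge0$. There are an RV $W$ and a number $\kappa\in[0,t]$ such that*

$$I(X;W)=I(X;V)+t-\kappa,\qquad I(Y;W)\ge I(Y;V)+F^{-1}\big(H(Y|X,V)+F(t)\big)-\kappa .$$

*Proof.* Apply Lemma 4 with $S=(X,V)$, $A=Y$ and $\tau(s)=t$. Put $W=(V,G)$ and $\kappa=D(P_{G|V}\|\mu\,|P_V)$. By (6), conditioned on $V$,

$$t=I(X;G|V)+\kappa,\qquad D(P_{YVG}\|P_{YV}\times\mu)=I(Y;G|V)+\kappa .$$

The first equation gives the leakage and $\kappa\le t$. Under $P_{YV}\times\mu$ the coordinate $G_Y$ is standard Gumbel. Lemma 2(ii) thus gives

$$F(t)+H(Y|X,V)=\mathbb EG_Y\le F\big(I(Y;G|V)+\kappa\big).$$

Applying $F^{-1}$ proves the utility bound. ∎

The second use removes the extra leakage.

**Lemma 6.** *For $0\le\epsilon\le\epsilon'$ we have $h_{\epsilon'}-h_\epsilon\le F(\epsilon')-F(\epsilon)$.*

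*Proof.* By continuity we may assume $0<\epsilon<\epsilon'$. Let $\tau(\alpha)=\epsilon'$, and let $\sigma$ be a supergradient of $h$ at $\epsilon$. If $\sigma\le1/\alpha=F'(\epsilon')$, concavity of $h$ and $F$ gives

$$h_{\epsilon'}-h_\epsilon\le F'(\epsilon')(\epsilon'-\epsilon)\le F(\epsilon')-F(\epsilon).$$

Otherwise put $\beta=1/\sigma<\alpha$ and $s=\beta/\alpha$. Let $W$ be a finite optimizer of $h_{\epsilon'}$ with full support. Apply Lemma 4 with $S=X$ and $A=W$, drawing $G$ independently of $Y$ given $(X,W)$. With $\kappa=D(P_G\|\mu)$, (6) gives $I(X;G)=\tau(s)-\kappa$.

Let $\Sigma=\sum_w(P_W(w)e^{G_w})^{1/\alpha}$. Bounding $H(W|G)$ by the cross entropy with the distribution $(P_W(w)e^{G_w})^{1/\alpha}/\Sigma$, we get

$$H(W|G)\le\mathbb E\ln\Sigma+\frac{H(W)-\mathbb EG_W}{\alpha}\le\mathbb E\ln\Sigma+\frac{\epsilon'-\Lambda'(s)}{\alpha}.$$

Under $\mu$, the RVs $e^{-G_w}/P_W(w)$ are independent exponentials with rates $P_W(w)$. They can be realized as the first arrival times of the marks $w$ in a unit-rate Poisson process with independent marks of law $P_W$. In this realization $\Sigma\le Z_\alpha$. The Donsker–Varadhan inequality and (7) give

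$$\beta\,\mathbb E\ln\Sigma\le\kappa+s\Lambda(\alpha)+\Lambda(s)-\Lambda(\beta).$$

Combining these bounds with $\tau(s)=s\Lambda'(s)-\Lambda(s)$, we obtain

$$I(X;G)+\beta H(W|G)\le s\big(\epsilon'+\Lambda(\alpha)\big)-\Lambda(\beta)=\beta F(\epsilon')-\Lambda(\beta). \tag{9}$$

Therefore

$$\begin{aligned}
h_{\epsilon'}=I(Y;W)&\le I(Y;G)+H(W|G)\\
&\overset{(a)}{\le}h_\epsilon+\frac{I(X;G)-\epsilon}{\beta}+H(W|G)\\
&\overset{(b)}{\le}h_\epsilon+F(\epsilon')-\frac{\epsilon+\Lambda(\beta)}{\beta}\ \overset{(c)}{\le}\ h_\epsilon+F(\epsilon')-F(\epsilon).
\end{aligned}$$

Here (a) is the supergradient inequality, (b) is (9), and (c) is (5). ∎

We can now define the bound. For $d,\delta,\epsilon\ge0$ let

$$\Phi_{\delta,\epsilon}(d)=\max_{t\ge(\epsilon-\delta)^+}\Big\{F^{-1}\big(d+F(t)\big)-F(\delta+t)+F(\epsilon)\Big\},\qquad \Phi_\epsilon=\Phi_{\epsilon,\epsilon}. \tag{10}$$

Since $F'>1$, the first term lies between $t$ and $t+d$. The objective thus tends to $-\infty$ as $t\to\infty$, and the maximum exists. Evaluating the objective for one argument at a maximizer for the other gives

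$$0<\Phi_{\delta,\epsilon}(d)-\Phi_{\delta,\epsilon}(d')<d-d',\qquad 0\le d'<d. \tag{11}$$

Also $\Phi_\epsilon(0)=0$. For $\delta=0$ the objective is strictly decreasing in $t$, so

$$\Phi_{0,\epsilon}(d)=F^{-1}\big(d+F(\epsilon)\big). \tag{12}$$

**Theorem 1.** *For every $P_{XY}$ on finite alphabets and all $0\le\delta,\epsilon<I(X;Y)$,*

$$h_\epsilon\ \ge\ g_\delta+\Phi_{\delta,\epsilon}(d_\delta).$$

*In particular, $h_\epsilon-g_\epsilon\ge\Phi_\epsilon(d_\epsilon)$.*

*Proof.* Let $V$ be a finite optimizer of $g_\delta$. By (3), $I(X;V)=\delta$. By (2) and the Markov chain $X-Y-V$, we have $H(Y|X,V)=d_\delta$. Fix $t\ge(\epsilon-\delta)^+$ and put $m=F^{-1}(d_\delta+F(t))$. Lemma 5 gives $\kappa\in[0,t]$ such that

$$h_{\epsilon'}\ge g_\delta+m-\kappa,\qquad\epsilon'=\delta+t-\kappa .$$

If $\epsilon'\ge\epsilon$, Lemma 6 and the inequality $F(\epsilon')+\kappa\le F(\delta+t)$ give

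$$h_\epsilon\ge g_\delta+m-F(\delta+t)+F(\epsilon).$$

If $\epsilon'<\epsilon$, then (3) gives $h_\epsilon\ge g_\delta+m-(\delta+t-\epsilon)$. This implies the same bound, because $\delta+t\ge\epsilon$ and $F'>1$. Maximizing over $t$ completes the proof. ∎

We turn to the extremal sources. The private data will consist of several Poisson processes, one of which is tilted. The useful data names the tilted process and gives the label of one of its points.

**Lemma 7.** *Let $0\le s<\lambda<1$, $\alpha=s/\lambda$ and $\delta\ge0$, and suppose that $\kappa^*=\tau(\alpha)-\tau(s)-\delta\ge0$. There is a sequence of finite pairs $(X,Y)$, each with a function $V$ of $Y$ satisfying $I(X;V)\le\delta$, along which*

$$I(X;V)\to\delta,\qquad H(Y|X,V)\to\Lambda'(\lambda)-\Lambda'(s),\qquad I(X;Y)\to\infty,$$

*and, for every $\epsilon\ge0$,*

$$\limsup\,\big(h_\epsilon-H(V)\big)\le\tau(\lambda)-F(\tau(\alpha))+F(\epsilon+\kappa^*). \tag{13}$$

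*If $\delta=0$, then $V$ can be taken constant.*

*Proof.* *Step 1: the source.* Let $\nu$ be the law of a unit-rate Poisson process whose points carry independent uniform labels in $[0,1)$. Let $\nu_s$ have the density $\rho$ of Lemma 3 with respect to $\nu$.

Draw $V$ from a distribution $q$ on $\{1,\dots,n\}$. Given $V$, draw independent processes $\Pi_1,\dots,\Pi_n$, where $\Pi_V\sim\nu_s$ and the others have law $\nu$. Choose the $K$-th point of $\Pi_V$ with the probabilities $(p_k)$ of Lemma 3. Denote its time by $T$ and its label by $B$. For a power of two $N$, set

$$\bar X=(\Pi_1,\dots,\Pi_n),\qquad Y=(V,\lfloor NB\rfloor).$$

Neither $\rho$ nor $(p_k)$ depends on the labels, so $H(Y)=H(V)+\ln N$.

*Step 2: the choice of $q$ and $N$.* Put $\kappa=D(P_{\bar X}\|\nu^{n})$. By (6) and (8),

$$I(\bar X;V)+\kappa=D(\nu_s\|\nu)=\tau(\alpha)-\tau(s). \tag{14}$$

For uniform $q$ we have $\kappa=\mathbb E_{\nu^n}[\bar\rho\ln\bar\rho]$, where $\bar\rho=\frac1n\sum_v\rho(\Pi_v)$. Under the product law, $\bar\rho\to1$ almost surely as $n\to\infty$. By convexity,

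$$-e^{-1}\le\bar\rho\ln\bar\rho\le\frac1n\sum_v\rho(\Pi_v)\ln\rho(\Pi_v).$$

The right side is an average of i.i.d. integrable RVs and is therefore uniformly integrable. Hence $\kappa\to0$.

For fixed $n$, $I(\bar X;V)$ is continuous in $q$ by dominated convergence, and it vanishes at a point mass. So we can choose $n$ and $q$ with $I(\bar X;V)\le\delta$ and arbitrarily close to $\delta$. For $\delta=0$ we take $n=1$. By (14), $\kappa$ is then arbitrarily close to $\kappa^*$.

The labels are almost surely distinct. By monotone convergence and (8), as $N\to\infty$,

$$H(Y|\bar X,V)\uparrow\mathbb E_s[-\ln p_K]=\Lambda'(\lambda)-\Lambda'(s).$$

*Step 3: a Gumbel vector inside the private data.* For $y=(v,j)$, let $T^{(y)}$ be the time of the first point of $\Pi_v$ with label in $[j/N,(j+1)/N)$. Put $G_y=\ln N-\ln T^{(y)}$. The vector $G$ is a function of $\bar X$, and under $\nu^n$ it has law $\mu$. Hence $D(P_G\|\mu)\le\kappa$, and $G$ is integrable by Lemma 2(ii). Since $T^{(Y)}\le T$, (8) gives

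$$\mathbb EG_Y\ge\ln N-\tau(\lambda)+F(\tau(\alpha)). \tag{15}$$

*Step 4: quantization.* Let $X$ run through a refining sequence of finite quantizations that generates the $\sigma$-field of $\bar X$. By martingale convergence,

$$I(X;V)\uparrow I(\bar X;V),\qquad H(Y|X,V)\downarrow H(Y|\bar X,V),\qquad \eta:=\sum_y\mathbb E\big|\mathbb E[G_y|X]-G_y\big|\to0 .$$

Moreover, $I(X;Y)\ge\ln N-H(Y|X,V)$.

*Step 5: a bound for every mechanism.* Let $U$ be a finite RV generated from $(X,Y)$ with $I(X;U)\le\epsilon$. Draw $\tilde G$ from $P_{G|X}$, independently of $(Y,U)$ given $X$. Then $\tilde G$ has the same law as $G$, $I(\tilde G;U)\le\epsilon$, and

$$\mathbb E\tilde G_Y=\sum_y\mathbb E\big[\mathbf 1\{Y=y\}\,\mathbb E[G_y|X]\big]\ge\mathbb EG_Y-\eta .$$

By (6), $D(P_{\tilde GU}\|\mu\times P_U)\le\epsilon+\kappa$. Under $\mu\times P_U$, the RV $M=\max_y\{\tilde G_y+\ln P_{Y|U}(y|U)\}$ is standard Gumbel by Lemma 2(i). Lemma 2(ii) now gives

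$$\mathbb E\tilde G_Y-H(Y|U)\le\mathbb EM\le F(\epsilon+\kappa).$$

Together with (15) and $H(Y)=H(V)+\ln N$, this shows

$$I(Y;U)-H(V)\le\tau(\lambda)-F(\tau(\alpha))+F(\epsilon+\kappa)+\eta .$$

The required sequence is obtained by choosing first $(n,q)$, then $N$, and then the quantization, with $N\to\infty$ and all errors tending to zero. ∎

With suitable parameters these sources meet the bound of Theorem 1.

**Theorem 2.** *For all $\delta,\epsilon\ge0$ and $d>0$ there is a sequence of distributions on finite alphabets along which*

$$I(X;Y)\to\infty,\qquad d_\delta\to d,\qquad h_\epsilon-g_\delta\to\Phi_{\delta,\epsilon}(d).$$

*Hence Theorem 1 fails for every continuous function that exceeds $\Phi_{\delta,\epsilon}$ at some point.*

*Proof.* For $t\ge0$ define $s<\lambda$ and $\alpha$ by

$$\tau(s)=t,\qquad\Lambda'(\lambda)=\Lambda'(s)+d,\qquad\alpha=s/\lambda. \tag{16}$$

Then $F^{-1}(d+F(t))=\tau(\lambda)$. For $t>0$, the derivative of the objective in (10) is

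$$\frac{\lambda}{s}-F'(\delta+t)=F'(\tau(\alpha))-F'(\delta+t).$$

Now let $t$ be a maximizer and put $\kappa^*=\tau(\alpha)-t-\delta$. There are three cases.

- If $t>(\epsilon-\delta)^+$, the derivative vanishes. Strict concavity of $F$ gives $\kappa^*=0$.
- If $t=\epsilon-\delta>0$, the derivative is nonpositive, so $\kappa^*\ge0$.
- If $t=0$, then $\delta=0$, since otherwise the derivative would tend to $+\infty$ at zero. Thus $\epsilon=0$ and $\kappa^*=0$.

In each case $\kappa^*\ge0$, and either $\kappa^*=0$ or $\delta+t=\epsilon$. Consequently,

$$F(\epsilon+\kappa^*)-F(\delta+t+\kappa^*)=F(\epsilon)-F(\delta+t).$$

So Lemma 7 applies, and the right side of (13) equals $\Phi_{\delta,\epsilon}(d)$.

It remains to show that $V$ is asymptotically optimal in the first scenario. Since $V$ is feasible there, $r:=g_\delta-H(V)\ge0$. Furthermore,

$$d_\delta+r=H(Y|X,V)+\delta-I(X;V)\to d .$$

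Theorem 1 gives $h_\epsilon-H(V)\ge r+\Phi_{\delta,\epsilon}(d_\delta)$. By (13), every limit point $r_0\in[0,d]$ of $r$ therefore satisfies

$$r_0+\Phi_{\delta,\epsilon}(d-r_0)\le\Phi_{\delta,\epsilon}(d).$$

By (11) this forces $r_0=0$. Thus $g_\delta-H(V)\to0$ and $d_\delta\to d$. The limit of $h_\epsilon-g_\delta$ now follows from (13) and Theorem 1. ∎

The next result shows that, up to closure, Theorem 1 and the upper bound of [1] are the only constraints linking the shortfall to the gain.

**Theorem 3.** *Fix $\epsilon\ge0$. The closure of the set of pairs $(d_\epsilon,\ h_\epsilon-g_\epsilon)$, over all $P_{XY}$ on finite alphabets with $I(X;Y)>\epsilon$, is*

$$\{(d,b):\ d\ge0,\ \ \Phi_\epsilon(d)\le b\le d\}.$$

*Proof.* Every pair lies in this set by Theorem 1 and $\psi_\epsilon\ge0$. The lower boundary lies in the closure by Theorem 2. The function $d-\Phi_\epsilon(d)$ is continuous and vanishes at zero, so every point of the set is a point of the lower boundary translated by $(a,a)$ for some $a\ge0$. It suffices to show that such translations preserve the closure.

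Fix $P=P_{XY}$ with $I(X;Y)>\epsilon$. Let $(X',Y')\sim P'$ be independent of $(X,Y)$, where $Y'$ is uniform on $N$ symbols and $X'$ is $Y'$ erased with probability $\theta=a/\ln N$. Then $H(Y'|X')=a$. Take $N$ so large that $\theta<1$ and $\epsilon_1=\epsilon/(1-\theta)\le I(X;Y)$. With $H_b$ the binary entropy, we claim that

$$g_\epsilon(P)\le g_\epsilon(P\times P')\le g_{\epsilon_1}(P), \tag{17}$$

$$h_\epsilon(P)+a-H_b(\theta)\le h_\epsilon(P\times P')\le h_\epsilon(P)+a. \tag{18}$$

The left side of (17) is achieved by ignoring $Y'$. For the right side, let $U$ be feasible in the first scenario. The erasure event is independent of $(X,Y',U)$, so

$$\epsilon\ge I(X,X';U)=I(X;U)+(1-\theta)I(Y';U|X)\ge(1-\theta)I(X,Y';U).$$

With $c=I(X;U,Y')$ this reads $I(Y';U)+c\le\epsilon_1$. Since $X-Y-(U,Y')$ is a Markov chain, (3) gives

$$I(Y,Y';U)=I(Y';U)+I(Y;U,Y')\le\epsilon_1-c+g_c(P)\le g_{\epsilon_1}(P).$$

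For the left side of (18), append to an optimizer for $P$ the RV $U'$ that equals $Y'$ after an erasure and is an independent uniform symbol otherwise. It is independent of $X'$, and $H(Y'|X',U')=0$. By (2), $I(Y';U')\ge a-H(X'|Y')=a-H_b(\theta)$.

For the right side, let $U$ be feasible in the second scenario and put $c=I(X;U,X')$. Then $I(X';U)+c\le\epsilon$, and (3) gives

$$I(Y,Y';U)\le I(X';U)+I(Y;U,X')+H(Y'|X')\le\epsilon-c+h_c(P)+a\le h_\epsilon(P)+a .$$

As $N\to\infty$, (17) and (18) show that both the shortfall and the gain increase by $a$ in the limit. ∎

**Remark 3.** Theorem 3 shows which parts of [1, Th. 3] are stable uniformly over alphabets. If $h_\epsilon-g_\epsilon$ is small, then both utilities are close to $H(Y|X)+\epsilon$. In contrast, $h_\epsilon$ can be arbitrarily close to this bound while $g_\epsilon$ is arbitrarily far from it.

We next give elementary forms of the bound and describe when they are tight.

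**Corollary 1.** *For finite alphabets and $0\le\epsilon<I(X;Y)$,*

$$h_\epsilon-g_\epsilon\ge\frac3{\pi^2}\psi_\epsilon^2,\qquad\text{and, if }\epsilon>0,\qquad\psi_\epsilon\le2\ln\Big(1+\sqrt{d_\epsilon/\epsilon}\Big). \tag{19}$$

*The function $\Phi_\epsilon$ has the following limits.*

(i) *For fixed $\epsilon=\tau(\beta)$ and $d\to0$, we have $\Phi_\epsilon(d)\sim3d^2/(\pi^2(1-\beta))$.*

(ii) *For fixed $\epsilon$ and $d\to\infty$, we have $d-\Phi_\epsilon(d)=\ln d+1-R(\epsilon)+o(1)$.*

(iii) *For fixed $c>0$, $d=c\epsilon$ and $\epsilon\to\infty$, we have $d-\Phi_\epsilon(d)\to2\ln(1+\sqrt c)$.*

*Consequently, by Theorem 2, the constant $3/\pi^2$ is optimal at $\epsilon=0$, and the second bound in (19) is asymptotically tight in regime (iii).*

*Proof.* Let $b=h_\epsilon-g_\epsilon$. Theorem 1 and the choice $t=0$ in (10) give $d_\epsilon+\gamma\le F(b)$. By Lemma 1(iii), $\psi_\epsilon=d_\epsilon-b\le R(b)-\gamma\le\pi\sqrt{b/3}$.

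With $m=F^{-1}(d+F(t))\in[t,t+d]$, definition (10) can be rewritten as

$$d-\Phi_\epsilon(d)=\min_{t\ge0}\{R(m)-R(t)+R(\epsilon+t)-R(\epsilon)\}. \tag{20}$$

For $t,\epsilon>0$, Lemma 1(ii) bounds the objective by $\ln(1+d/t)+\ln(1+t/\epsilon)$. Taking $t=\sqrt{d\epsilon}$ proves the second bound in (19), which is trivial if $d_\epsilon=0$.

(i) Let $t$ be optimal and use the parameters (16). If $\epsilon=0$, then $t=s=\alpha=\beta=0$. If $\epsilon>0$, the first case in the proof of Theorem 2 applies, so $\tau(\alpha)=\epsilon+t$. Also $R(\epsilon+t)-R(\epsilon)\le d$ by (20), so $t\to0$. In both cases $\lambda\to0$ and $\alpha\to\beta$. By (4),

$$d\sim\zeta(2)(1-\beta)\lambda,\qquad m\sim\zeta(2)\lambda^2/2,\qquad F(\epsilon+t)-F(\epsilon)=(\beta+o(1))\,m .$$

For $\epsilon>0$ the last relation uses $t\sim\beta^2m$ and $F'(\epsilon)=1/\beta$. Hence $\Phi_\epsilon(d)\sim(1-\beta)m\sim d^2/(2\zeta(2)(1-\beta))$.

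(ii) The objective in (20) is at least $R(F^{-1}(d+\gamma))-R(\epsilon)$. At $t=\sqrt d$ it is at most $R(d+\sqrt d)+\epsilon/\sqrt d-R(\epsilon)$. Both expressions have the stated expansion by Lemma 1(ii).

(iii) The upper bound was shown above. Since $F(m)\ge d+t$ and $F(m)\sim m$, we have $m\sim d+t$ uniformly in $t$. The minimizer in (20) tends to infinity, because otherwise the minimum would be unbounded. By Lemma 1(ii), the minimum therefore equals

$$\ln\frac{(d+t)(\epsilon+t)}{\epsilon t}+o(1)\ge2\ln(1+\sqrt c)+o(1).\qquad∎$$

### Special case: $\delta=0$ (bounds in terms of $H(Y|X)$)

In [1, Th. 1], the condition $h_\epsilon>\epsilon$ is related to the positivity of $H(Y|X)$. Setting $\delta=0$ gives the exact amount of utility that $H(Y|X)$ guarantees.

**Theorem 4.** *For every $P_{XY}$ on finite alphabets and $0\le\epsilon<I(X;Y)$,*

$$h_\epsilon\ \ge\ F^{-1}\big(H(Y|X)+F(\epsilon)\big).$$

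*For every $\epsilon\ge0$ and $d>0$ there is a sequence of such distributions with $H(Y|X)\to d$, $g_0\to0$ and $h_\epsilon\to F^{-1}(d+F(\epsilon))$.*

*Proof.* Theorem 1 and (12) give $h_\epsilon\ge g_0+F^{-1}(H(Y|X)-g_0+F(\epsilon))$. The bound follows because $F^{-1}$ is 1-Lipschitz. For tightness, use the sequence of Theorem 2 with $\delta=0$. There $V$ is constant and $g_0-H(V)\to0$. ∎

The shortfall $\psi_0$ is the excess functional information of [5], see [1, Lemma 8]. We thus obtain a form of the SFRL in which $I(X;Y)$ does not appear.

**Corollary 2.** *For every $P_{XY}$ on finite alphabets with $I(X;Y)>0$,*

$$\psi_0\le\ln\big(1+H(Y|X)-g_0\big)+1-\gamma .$$

*The constant $1-\gamma$ cannot be reduced, even if the term $g_0$ is dropped.*

*Proof.* Let $d=d_0$. The case $d=0$ is trivial, so let $d>0$ and $s=d/(1+d)$. Since $\Gamma(2-s)\le1$, we have $\Lambda(s)\le\ln(1+d)$. By (12) and (5),

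$$\Phi_0(d)=F^{-1}(d+\gamma)\ge s(d+\gamma)-\Lambda(s)\ge d-(1-\gamma)-\ln(1+d).$$

Theorem 1 gives the bound. Optimality follows from Theorem 4 and Corollary 1(ii), since $R(0)=\gamma$. ∎

**Remark 4.** The same constant is optimal for bounds in terms of $I(X;Y)$ as $I(X;Y)\to\infty$ [8], and Lemma 6 with $\epsilon=0$ and $\epsilon'=I(X;Y)$ agrees with that result. Logarithmic growth in $H(Y|X)$ can also be derived from [8, Th. 8]. Theorem 4 gives the exact extremal value at every $H(Y|X)>0$ and every leakage.

**Example 1.** Let $\epsilon=0$ and $\lambda=1/2$. Then $\Lambda'(\lambda)-\gamma=2\ln2$, and hence

$$\Phi_0(2\ln2)=\tau(1/2)=\frac\gamma2+\ln2-\frac12\ln\pi\approx0.409 .$$

If $g_0$ is two bits below $H(Y|X)$, access to $X$ therefore adds at least $0.590$ bits. There are sources with shortfall arbitrarily close to two bits for which it adds less than $0.591$ bits.

**Example 2.** Fix $k\ge2$. Let $X$ be a uniform $k$-element subset of $\{1,\dots,N\}$, where $N>k$, and let $Y$ be a uniform element of $X$. Under perfect privacy in the first scenario, each $P_{Y|U=u}$ gives equal mass to all $k$-element subsets and is therefore uniform. So $g_0=0$.

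As $N\to\infty$ with $\epsilon$ fixed, the lower bounds $L_1^\epsilon$ and $L_2^\epsilon$ of [1, Th. 2] tend to $-\infty$, and $L_3^\epsilon=\epsilon\ln N/\ln(N/k)$ tends to $\epsilon$. For $\epsilon<\ln(N/k)$, Corollary 2 and (3) give

$$h_\epsilon\ge\epsilon+\ln k-\ln(1+\ln k)-(1-\gamma),$$

while the upper bound is $\epsilon+\ln k$.

## IV. Conclusion

For finite alphabets and $\epsilon<I(X;Y)$, a shortfall $d$ in the scenario with hidden private data guarantees a gain of at least $\Phi_\epsilon(d)$ from observing that data. For fixed $\epsilon$, this gain is quadratic for small $d$ and equals $d-\ln d+O(1)$ for large $d$. Every gain between $\Phi_\epsilon(d)$ and $d$ is approached by finite sources. The extremal sequences have growing alphabets, and we have not determined the minimum gain for prescribed alphabet sizes.
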